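# Elastic Contrasts: The Computational Price of Spurious Correlations for Group Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Features that are nearly collinear in training data may vary independently in a minority group or a new domain. We determine how well an efficient method can predict after such a shift. We work in the $\ell_1$-bounded linear model behind Elastic Representation, whose out-of-distribution analysis was left open. The answer is governed by a shift index $\Gamma$, which is at most $r+1$ when the training and test covariances differ in $r$ directions. We give a polynomial-time estimator whose test risk is within a factor $O(\sqrt{\Gamma\log d})$ of the minimax risk, for every design with $d$ features and every test covariance. Under the planted sparse vector conjecture, no polynomial-time estimator improves the exponent $1/2$ of $\Gamma$, even if it knows the groups. Thus near-optimal prediction is always tractable in distribution, while $r$ spurious correlations can cost an efficient learner a factor of about $\sqrt r$. The elastic net does not reach this benchmark: one correlated pair of features can cost it a factor $\sqrt{d/\log d}$ under every tuning.

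## 1 INTRODUCTION

A model is group robust if it predicts well on every subpopulation, including those that are rare in training. Spurious correlations are the best-known obstacle (Sagawa et al., 2020). Attention usually goes to correlations between a feature and the label. Wen et al. (2025) emphasize a second kind, which holds between the features themselves. Two useful features may nearly coincide in the majority group and separate in a minority group. The majority data then say little about how to divide weight between them.

Wen et al. propose Elastic Representation, a penalty on learned features modeled on the elastic net (Zou and Hastie, 2005). They analyze it through linear regression with an $\ell_1$-bounded coefficient vector. They prove an in-distribution (ID) risk bound, and they show that the elastic net keeps a correlated pair more readily than the lasso. They leave the out-of-distribution (OOD) risk to future work.

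For ID prediction, correlations between features pose no algorithmic difficulty in this model. Zhang (2013) gives a polynomial-time estimator that is minimax up to a logarithm for every design. We ask whether the elastic net, or any efficient method, can do the same when the correlations change at test time.

We compare an estimator with the minimax risk of the particular training design and test covariance at hand. Our contributions are as follows.

1. We construct a polynomial-time estimator, Elastic Contrasts, that is *within $O(\sqrt{\Gamma\log d})$ of minimax on every instance*. It needs no restricted eigenvalue, incoherence or density-ratio condition. One fitted vector serves many groups at once, and the result extends to random designs drawn from several domains.
2. We show that *the elastic net is polynomially suboptimal* in the correlated-pair model of Wen et al., where $\Gamma\le3$. This holds even if it is tuned with knowledge of the truth.
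3. We show that *the exponent $1/2$ is optimal among efficient estimators*, assuming the planted sparse vector conjecture. This is our only conditional result.

Section 2 reviews earlier work. Section 3 defines the shift index and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED LITERATURE

Two lines of research are closest to ours. One seeks estimators that are optimal for each design, and the other studies computational barriers in sparse regression.

In the first line, Donoho (1994) shows that linear methods estimate a single linear functional nearly optimally over any convex class. For vector-valued targets, linear methods are near-minimax over ellipsoids and their intersections (Juditsky and Nemirovski, 2018). Lei et al. (2021) and Pathak et al. (2024) obtain results of this kind under covariate shift and random design. Over the $\ell_1$ ball, linear methods lose polynomial factors. Zhang (2013) treats that ball for ID loss. He obtains the ratio $O(\log d)$ in polynomial time, and $O(\sqrt{\log d})$ with a projection that is hard to compute. Pathak and Ma (2024) show that the optimally tuned lasso can be suboptimal for parameter estimation under ill-conditioned designs. Our example for the elastic net has a similar mechanism.

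Our estimator belongs to the family of polyhedral estimates. In particular, we take from Juditsky and Nemirovski (2022) the idea of splitting the loss into a part controlled by a quadratic test and a part controlled one vertex at a time. They note that, for balls such as the $\ell_1$ ball, near-optimality is known when the design and the loss are diagonal. They describe the design of good contrasts beyond that case as open. For the $\ell_1$ ball, our results give a guarantee for all designs and quadratic losses, together with a conditionally matching barrier. The main new step is Lemma A.3, which converts the dual solution of a convex design problem into a prior that fits inside the $\ell_1$ ball.

In the second line, Zhang et al. (2014) establish a computational gap for exactly sparse regression. Kelner et al. (2023, 2024) give algorithms for covariances with few outlying eigenvalues, and derive hardness from a hidden sparse dependency among the features. These works concern ID prediction over a nonconvex parameter set. Our hard instances also hide a sparse dependency, but the parameter set is convex and the ID problem on the same data is easy. We reduce from finding a sparse vector planted in a random subspace (Demanet and Hand, 2014; Barak et al., 2014; Mao and Wein, 2021). Bhattiprolu (2026) proves worst-case inapproximability of the related problem of maximizing the $\ell_2/\ell_1$ ratio over a subspace. Hardness of that optimization problem does not by itself imply hardness of estimation, because the labels carry information about the hidden vector.

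## 3 METHODOLOGY

### 3.1 Preliminaries and Notations

We observe $X\in\mathbb R^{n\times d}$ and
$$Y=X\theta^*+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),\qquad \theta^*\in\Theta:=\{\theta:\|\theta\|_1\le R\}.$$
The rows of $X$ may be raw covariates or the output of a frozen representation. Unless stated otherwise, $X$ is fixed and $\Sigma_{\rm id}=X^\top X/n$.

On a test group with second-moment matrix $\Sigma$, the excess squared loss of $\theta$ is $\|\theta-\theta^*\|_\Sigma^2=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$. The minimax risk on that group is
$$\mathcal M(\Sigma)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2,$$
where the infimum is over all estimators, efficient or not.

The learner knows $\sigma$, $R$, $\Sigma_{\rm id}$ and the test matrices $\Sigma_1,\dots,\Sigma_G$, all assumed nonzero. If it is only known that every test matrix satisfies $\Sigma_g\preceq\bar\Sigma$, the worst case is the single target $\bar\Sigma$. No group information is needed then.

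We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $E_i$ for the $i$-th column of a matrix $E$. The letters $c,C$ denote positive universal constants. Running times count operations on real numbers, with eigendecompositions and second-order cone programs treated as solvable in polynomial time.

**Shift index.** Two positive semidefinite forms can be diagonalized in a common basis. In suitable linear coordinates $z$ of $\theta$,
$$\|\theta\|_{\Sigma_{\rm id}}^2=\sum_ja_jz_j^2,\qquad \|\theta\|_\Sigma^2=\sum_jb_jz_j^2 .$$
Given $s>0$ and $\chi\ge1$, call $j$ *regular* if $sa_j\le b_j\le\chi sa_j$. Let $r(s,\chi)$ be the number of irregular indices. Define
$$\Gamma(\Sigma)=\min\Big\{\operatorname{rank}\Sigma_{\rm id},\ \operatorname{rank}\Sigma,\ \min_{s,\chi}\big(r(s,\chi)+\chi\big)\Big\}.\tag{1}$$

Always $1\le\Gamma\le d$, and $\Gamma(\Sigma_{\rm id})=1$. If $\Sigma-\Sigma_{\rm id}$ has rank $r$, then $\Gamma\le r+1$, however severe the shift is in those directions. For a mixture $\Sigma_{\rm id}=(1-\pi)\Sigma_{\rm maj}+\pi\Sigma$ with $\Sigma_{\rm maj}\preceq\Sigma$, we also have $\Gamma\le1/\pi$.

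### 3.2 Elastic Contrasts

We first normalize the problem. Measure $\theta$ in units of $R$, so that $\|\theta^*\|_1\le1$, and put
$$A=\frac{R\sqrt n}{\sigma}\Sigma_{\rm id}^{1/2},\qquad y=\frac{(\Sigma_{\rm id}^{+})^{1/2}X^\top Y}{\sigma\sqrt n},\qquad B_g=R\,\Sigma_g^{1/2}.$$
Then $y=A\theta^*+\xi$, where $\xi$ is centered Gaussian with covariance at most $I$. The loss on group $g$ is $\|B_g(\hat\theta-\theta^*)\|^2$. The estimator has three steps.

**Step 1: split each target.** If one of the two ranks attains the minimum in (1), keep $B_g$ whole. Otherwise take a minimizing pair $(s,\chi)$, found by trying the ratios $b_j/a_j$ as endpoints. Write
$$\|B_g\theta\|^2=\|B'_g\theta\|^2+\|B''_g\theta\|^2,$$
where the first term collects the irregular indices and the second the regular ones. Let $\mathcal B$ be the resulting family of at most $2G$ nonzero matrices.

**Step 2: design the contrasts.** For each $B\in\mathcal B$ and $k=1,\dots,d$, solve
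$$V_k(B)=\min_M\Big\{\|M\|_{\rm F}^2+\frac1k\max_i\|(B-MA)_i\|^2\Big\}.\tag{2}$$
Let $M$ be the minimizer and let $E=B-MA$. For $i=1,\dots,d$, let $h_i$ attain
$$\omega_i=\min_h\big\{\|h\|+\|B^\top E_i-A^\top h\|_\infty\big\}.\tag{3}$$
Keep the $k$ for which
$$\Lambda(B)=\|M\|_{\rm F}^2+\max_i\omega_i$$
is smallest. This number is positive because $B\ne0$. Score a residual vector $e$ by
$$S_B(e)=\frac{\|Me\|^2+\max_i|\langle h_i,e\rangle|}{\Lambda(B)} .$$

**Step 3: fit.** Return
$$\hat\theta\in\operatorname*{arg\,min}_{\|\theta\|_1\le1}\ \max_{B\in\mathcal B}S_B(y-A\theta).\tag{4}$$

Problems (2)–(4) are second-order cone programs of polynomial size, and only (4) involves the labels.

Like the elastic net, the score has a quadratic part and a polyhedral part. Here they act on the residual. The proof of Lemma A.3 shows that $My$ is a weighted ridge estimate of $B\theta^*$. Its bias is $-E\theta^*$, and the contrasts $h_i$ test for this bias along each column of $E$.

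### 3.3 Thought Experiment

The following heuristic explains the square root. Suppose the majority data determine $\theta^*$ up to a subspace $L$ of dimension proportional to $d$. Suppose the minority has uncorrelated features and reveals each direction of $L$ with noise $d^{-1/2}$.

An error of unit $\ell_1$ norm spread over $s$ coordinates has entries of size $1/s$ and squared length $1/s$. Dense errors have squared length $1/d$ and cannot be avoided. Coordinatewise tests detect an error when $s\ll\sqrt d$. Errors with $s$ slightly above $\sqrt d$ escape these tests, and they cost about $\sqrt d$ times more than dense errors.

If $L$ contains just one such direction, an estimator with unlimited time can find it and test it directly. An efficient estimator would have to locate a moderately sparse vector in a subspace, which is believed to be hard.

## 4 THEORETICAL ANALYSIS

We first bound the risk of Elastic Contrasts, then examine the elastic net, and finally give the computational barrier.

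### 4.1 OOD Prediction

**Settings.** We begin with the fixed-design model of Section 3.1, with no further assumption on the design or the test groups.

**Theoretical results.**

**Theorem 4.1.** *For every $X,\sigma,R$ and $\Sigma_1,\dots,\Sigma_G$, the estimator (4) satisfies, for every $g$,*
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|_{\Sigma_g}^2\le C\Big(\sqrt{\log 2d}+\log 2G\Big)\sqrt{\Gamma(\Sigma_g)}\;\mathcal M(\Sigma_g).$$

On each group, the benchmark is the best estimator designed for that group alone. The theorem therefore also controls the worst-group risk. A shift in boundedly many directions costs only logarithmic factors, even if the training data have no variance in those directions. With no shift and $G=1$, the ratio is $O(\sqrt{\log d})$ in polynomial time.

When $n\ll d$, a sample covariance is far from its population version, so the shift is better measured between populations. We use the multi-domain model of Wen et al. (2025) for this.

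**Assumption 4.1.** *The rows of $X$ are independent of each other and of $\epsilon$, with $n/T$ rows from each of $T$ domains. A row $x$ from domain $t$ has second-moment matrix $\Omega_t$ and satisfies $\|\langle u,x\rangle\|_{\psi_2}\le K\|u\|_{\Omega_t}$ for all $u$, where $K\ge1$.*

Under this assumption we set $\Sigma_{\rm id}=T^{-1}\sum_t\Omega_t$ in both (1) and Section 3.2. All risks, including $\mathcal M$, then average over $X$.

**Theorem 4.2.** *Under Assumption 4.1, let $\nu=K\big(1+KR\max_{t,i}(\Omega_t)_{ii}^{1/2}/\sigma\big)$. For every sample size and every $g$,*
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|_{\Sigma_g}^2\le C\nu^2\log^2(2dG)\sqrt{\Gamma(\Sigma_g)}\;\mathcal M(\Sigma_g).$$

The factor $\nu$ is bounded when the features are standardized and $K$ and $R/\sigma$ are bounded. Appendix A proves both theorems.

### 4.2 The Elastic Net on a Correlated Pair

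**Settings.** We use the design in Section 5.2 of Wen et al. (2025), namely $\Sigma_{\rm id}=I_d+\rho(e_1e_2^\top+e_2e_1^\top)$, with $n\ge d$. The correlation disappears at test time, so $\Sigma=I_d$ and $\Gamma\le3$. The elastic net is
$$\theta^{\rm El}_{\lambda}=\operatorname*{arg\,min}_\theta\ \frac1{2n}\|Y-X\theta\|^2+\lambda_1\|\theta\|_1+\frac{\lambda_2}2\|\theta\|^2 .$$

**Theoretical results.**

**Proposition 4.3.** *Let $\rho=1-d^{-1/2}$ and $R=\sigma\sqrt{d/n}$. Then $\mathcal M(I)\le C\sigma^2\sqrt{d\log d}/n$. At $\theta^*=\frac R2(e_1-e_2)$, with probability tending to one as $d\to\infty$,*
$$\inf_{\lambda_1,\lambda_2\ge0}\|\theta^{\rm El}_\lambda-\theta^*\|^2\ge c\,\sigma^2d/n .$$
*Every estimator that is linear in $Y$ also has worst-case risk at least $\sigma^2d/(3n)$.*

The proof is in Appendix B. A penalty strong enough to suppress noise in the other features also erases the weak evidence that separates the pair. Keeping both features is therefore not enough for OOD accuracy.

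### 4.3 Computational Barrier

**Settings.** We consider fixed designs with
$$\Sigma_{\rm id}=(1-\pi)(I-P)+\pi I,\qquad \Sigma=I,\tag{5}$$
where $P$ is an orthogonal projection of rank $r$. This describes a majority whose features obey $r$ exact linear relations and a minority of proportion $\pi$ whose features are uncorrelated. The test group is the minority, and $\Gamma\le\min\{r+1,1/\pi\}$.

In the *planted sparse vector problem*, $u$ is a uniformly random unit vector in $\mathbb R^m$. Given $u$, we observe $N$ independent vectors
$$z_i=\eta_iu+(I-uu^\top)\zeta_i,\qquad \zeta_i\sim\mathcal N(0,I_m).$$
Independently of $\zeta_i$, the scalar $\eta_i$ is $\mathcal N(0,1/q)$ with probability $q$ and zero otherwise. The matrix with rows $z_i^\top$ maps $u$ to the sparse vector $\eta$, so estimating $u$ also estimates $\eta$.

**Assumption 4.2 (planted sparse vector conjecture).** *Fix $a,b\in(0,1)$ with $a-b>1/2$, and let $m=\lfloor N^a\rfloor$ and $q=N^{-b}$. No randomized polynomial-time algorithm estimates $u$, up to sign, with error $o(1)$ and probability $1-o(1)$.*

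Mao and Wein (2021) conjecture this throughout the regime $mq\gg\sqrt N$. They prove that low-degree polynomials and a large class of spectral methods fail there, even for detection.

**Theoretical results.**

**Theorem 4.4.** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1/2)$. Under Assumption 4.2, no randomized polynomial-time estimator with input $(X,Y,\sigma,R)$ satisfies*
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2\le (d^{\gamma})^{1/2-\delta}\,\mathcal M(I)$$
*for all large $d$ and all instances (5) with $r\le d^\gamma$ and $1/\pi\le d^\gamma$.*

Appendix C gives the reduction. Under the conjecture, Theorems 4.1 and 4.4 together show that the best ratio to minimax achievable in polynomial time over instances with $\Gamma\le d^\gamma$ is
$$d^{\gamma/2+o(1)} .$$
The square root is sharp both in the number of spurious correlations and in the inverse minority proportion. The barrier applies to every efficient penalty, reweighting scheme or feature-learning method, and it holds when both group covariances are known.

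## 5 CONCLUSION

Spurious correlations between features create a computational obstacle to group robustness that is absent in distribution. In the $\ell_1$-bounded linear model, an efficient estimator comes within the square root of the shift index of the minimax risk, up to logarithms. Under the planted sparse vector conjecture this exponent cannot be improved, and the elastic net does not attain it.

The results assume a well-specified linear model with known $R$, $\sigma$ and covariances. They do not analyze the end-to-end training of a deep representation. The optimal logarithmic factors remain open.

## A Proofs of Theorems 4.1 and 4.2

We use the normalization of Section 3.2. Call a matrix $Q\succeq0$ *admissible* if
$$AQA^\top\preceq I\qquad\text{and}\qquad\sum_i\sqrt{Q_{ii}}\le1 .$$
Define
$$\mathcal L(B)=\max_{Q\text{ admissible}}\operatorname{Tr}(BQB^\top),\qquad \mu(B)=\max\{\|B\theta\|:\|\theta\|_1\le1,\ \|A\theta\|\le1\}.$$
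Taking $Q=\theta\theta^\top$ shows that $\mu(B)^2\le\mathcal L(B)$.

Lemma A.1 bounds the minimax risk from below by $\mathcal L$, using a standard Gaussian-prior argument. Lemma A.2 bounds our error by $\Lambda$. Lemmas A.3 and A.4 compare $\Lambda$ with $\mathcal L$.

**Lemma A.1.** *For both fixed and random designs, $\mathcal M(\Sigma_g)\ge c\,\mathcal L(B_g)$.*

*Proof.* Write $B=B_g$, let $Q$ be admissible, and put $v=\operatorname{Tr}(BQB^\top)$. Draw $\theta^*\sim\mathcal N(0,\beta^2Q)$ with $\beta=1/72$. Markov's inequality gives $\mathbb P(\|\theta^*\|_1>1)\le\beta$.

Let $J=R^2X^\top X/\sigma^2$, so that $\mathbb EJ=A^\top A$. Given $(X,Y)$, the vector $B\theta^*$ is Gaussian. Its covariance has trace $\beta^2v_X$, where
$$v_X=\operatorname{Tr}\big(BQ^{1/2}(I+\beta^2Q^{1/2}JQ^{1/2})^{-1}Q^{1/2}B^\top\big)\in[0,v].$$
Matrix inversion is operator convex and $Q^{1/2}A^\top AQ^{1/2}\preceq I$. Hence $\mathbb Ev_X\ge v/2$, and so $\mathbb P(v_X\ge v/4)\ge1/3$.

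A centered Gaussian vector $W$ satisfies $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. By the Paley–Zygmund inequality, $\|W\|^2\ge\frac12\mathbb E\|W\|^2$ with probability at least $1/12$. By Anderson's inequality, shifting $W$ cannot lower the probability of exceeding this threshold.

Thus any estimator has loss at least $\beta^2v/8$ with probability at least $1/36$. With probability at least $1/72$, this happens while $\|\theta^*\|_1\le1$. Its worst-case risk over the ball is therefore at least $\beta^2v/576$. ∎

**Lemma A.2.** *Let $\tau=\max_{B\in\mathcal B}S_B(\xi)$. For every $B\in\mathcal B$,*
$$\|B(\hat\theta-\theta^*)\|^2\le(8+12\tau)\Lambda(B).$$

*Proof.* Write $\Delta=\hat\theta-\theta^*$ and $\Lambda=\Lambda(B)$. Both $\xi$ and $y-A\hat\theta$ have score at most $\tau$, and their difference is $A\Delta$. Therefore
$$\|MA\Delta\|^2\le4\tau\Lambda,\qquad|\langle h_i,A\Delta\rangle|\le2\tau\Lambda .$$
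Since $\|\Delta\|_1\le2$, we obtain from (3)
$$|\langle E_i,B\Delta\rangle|\le|\langle B^\top E_i-A^\top h_i,\Delta\rangle|+|\langle h_i,A\Delta\rangle|\le2(1+\tau)\Lambda .$$
Now use $B=MA+E$:
$$\|B\Delta\|^2=\langle MA\Delta,B\Delta\rangle+\sum_i\Delta_i\langle E_i,B\Delta\rangle\le\tfrac12\|B\Delta\|^2+2\tau\Lambda+4(1+\tau)\Lambda .$$
Rearranging proves the claim. ∎

**Lemma A.3.** *Let $1\le k\le d$.*

1. *If $k\ge\operatorname{rank}B$, then $V_k(B)\le\mathcal L(B)$.*
2. *If $k\ge\operatorname{rank}A$, then $V_k(B)\le5\mathcal L(B)$.*
3. *Suppose $\|A\theta\|^2\le\kappa\|B\theta\|^2$ on a subspace $\mathcal U$ of codimension at most $r$. If $k\ge2r$ and $k>2\kappa\mathcal L(B)$, then $V_k(B)\le3\mathcal L(B)$.*

*Proof.* Write the maximum in (2) as a maximum over probability vectors $w$, and set $D=\operatorname{diag}(w)/k$. The objective becomes
$$\|M\|_{\rm F}^2+\|(B-MA)D^{1/2}\|_{\rm F}^2 .$$
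It is convex and coercive in $M$ and affine in $w$, so the minimum and maximum can be exchanged. For fixed $w$, the minimization is a ridge regression. Solving it shows that, for some $w$,
$$V_k(B)=\operatorname{Tr}(BD^{1/2}HD^{1/2}B^\top),\qquad H=(I+D^{1/2}A^\top AD^{1/2})^{-1}.$$

The matrix $D^{1/2}HD^{1/2}$ need not be admissible, but every part of it of rank at most $k$ is:
$$0\preceq H'\preceq H,\quad \operatorname{rank}H'\le k\quad\Longrightarrow\quad D^{1/2}H'D^{1/2}\text{ is admissible}.\tag{6}$$
The first condition of admissibility holds because $AD^{1/2}HD^{1/2}A^\top\preceq I$. For the second, $H'\preceq I$ gives $\operatorname{Tr}H'\le k$, so by Cauchy–Schwarz
$$\sum_i\sqrt{w_iH'_{ii}/k}\le\sqrt{\operatorname{Tr}H'/k}\le1 .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $BD^{1/2}HD^{1/2}B^\top$. Let $\Pi$ project onto the top $k$ right singular vectors of $BD^{1/2}H^{1/2}$. Applying (6) to $H'=H^{1/2}\Pi H^{1/2}$ yields
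$$\lambda_1+\dots+\lambda_k\le\mathcal L(B).\tag{7}$$

*Part 1.* All remaining eigenvalues vanish, so (7) is the claim.

*Part 2.* Let $P_0$ be the orthogonal projection onto $\ker(AD^{1/2})$. Then $H=H'+P_0$, where $H'$ satisfies the hypotheses of (6). Hence
$$V_k(B)\le\mathcal L(B)+\|BD^{1/2}P_0\|_{\rm F}^2 .$$

The theorem of Kadec and Snobar (1971) states that a $j$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt j$. Apply it to the row space of $A$ inside $\ell_\infty^d$, and subtract the adjoint projection from the identity. This gives a projection $\Pi_0$ onto $\ker A$ whose $\ell_1\to\ell_1$ norm is at most $1+\sqrt k$.

Each column of $B\Pi_0$ therefore has length at most $(1+\sqrt k)\mu(B)$. The range of $D^{1/2}P_0$ lies in $\ker A$, so
$$\|BD^{1/2}P_0\|_{\rm F}^2=\|B\Pi_0D^{1/2}P_0\|_{\rm F}^2\le\sum_i\frac{w_i}k\|(B\Pi_0)_i\|^2\le4\mathcal L(B).$$

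*Part 3.* Put $t=\sum_{j>k}\lambda_j$. By (7), it suffices to prove $t\le2\mathcal L(B)$, and we may assume $t>0$. We use the maximum-volume selection familiar from restricted invertibility (Nikolov, 2015; Naor and Youssef, 2017).

Since $H\preceq I$, the eigenvalues of $B\operatorname{diag}(w)B^\top$ beyond the $k$-th sum to at least $kt$. By Ky Fan's principle, every subspace $\mathcal F$ of dimension at most $k$ satisfies
$$\max_i\operatorname{dist}(Be_i,\mathcal F)^2\ge\sum_iw_i\operatorname{dist}(Be_i,\mathcal F)^2\ge kt .$$
In particular, $\operatorname{rank}B>k$.

Choose a set $\mathcal I$ of $k$ columns of $B$ spanning the largest volume, and let $B_{\mathcal I}$ be the submatrix they form. Each chosen column has squared distance at least $kt$ from the span of the other $k-1$, since otherwise an exchange would increase the volume. The reciprocals of these squared distances are the diagonal entries of $(B_{\mathcal I}^\top B_{\mathcal I})^{-1}$. Consequently
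$$\|B_{\mathcal I}^+\|_{\rm F}^2\le1/t .$$

The vectors of $\mathcal U$ supported on $\mathcal I$ form a space of dimension $k'\ge k-r\ge k/2$. Let the columns of $U\in\mathbb R^{d\times k'}$ be a basis of this space for which $BU$ has orthonormal columns. The rows of $U$ indexed by $\mathcal I$ form the matrix $B_{\mathcal I}^+BU$, and its other rows vanish. Thus $\|U\|_{\rm F}^2\le1/t$. The hypothesis on $\mathcal U$ gives $\|AU\|_{\rm op}^2\le\kappa$.

Set $Q=\alpha UU^\top$ with $\alpha=\min\{t/k,1/\kappa\}$. Then $AQA^\top\preceq I$. Moreover, $Q$ has at most $k$ nonzero diagonal entries, so
$$\sum_i\sqrt{Q_{ii}}\le\sqrt{k\alpha/t}\le1 .$$
Hence $Q$ is admissible, and
$$\mathcal L(B)\ge\alpha k'\ge\tfrac12\min\{t,\ k/\kappa\}.$$
Since $k/\kappa>2\mathcal L(B)$, it follows that $t\le2\mathcal L(B)$. ∎

**Lemma A.4.** *Every $B\in\mathcal B$ obtained from group $g$ satisfies $\Lambda(B)\le8\sqrt{\Gamma(\Sigma_g)}\,\mathcal L(B_g)$.*

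*Proof.* Write $\Gamma=\Gamma(\Sigma_g)$, $\mathcal L=\mathcal L(B)$ and $\mu=\mu(B)$. Since $B^\top B\preceq B_g^\top B_g$, we have $\mathcal L\le\mathcal L(B_g)$.

The support function of an intersection of two convex sets with a common interior point is the infimal convolution of their support functions. Applied to (3), this gives
$$\omega_i=\max\{\langle E_i,B\theta\rangle:\|\theta\|_1\le1,\ \|A\theta\|\le1\}\le\mu\|E_i\| .$$
Therefore, for every $k\le d$,
$$\Lambda(B)\le V_k(B)+\mu\sqrt{kV_k(B)}.\tag{8}$$

Suppose first that $B$ is an unsplit target or an irregular part $B'_g$. Then part 1 or part 2 of Lemma A.3 applies with some $k\le\Gamma$. Using $\mu^2\le\mathcal L$ in (8) gives
$$\Lambda(B)\le(5+\sqrt{5\Gamma})\mathcal L\le8\sqrt\Gamma\,\mathcal L .$$

Now let $B=B''_g$, so that $\Gamma=r+\chi$ with $r=r(s,\chi)$. Put $\kappa=n/(\sigma^2s)$. Where the irregular coordinates vanish, $\|A\theta\|^2\le\kappa\|B\theta\|^2$. For every $\theta$, we have $\|B\theta\|^2\le(\chi/\kappa)\|A\theta\|^2$. Thus
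$$\mu^2\le\min\{\mathcal L,\ \chi/\kappa\}.$$

Take $k=\min\{d,\ 2r+\lfloor2\kappa\mathcal L\rfloor+1\}$. Then $V_k(B)\le3\mathcal L$, by part 1 of Lemma A.3 if $k=d$ and by part 3 otherwise. Also
$$k\mu^2\le(2r+1)\mathcal L+2\chi\mathcal L\le3\Gamma\mathcal L .$$
By (8), $\Lambda(B)\le3\mathcal L+3\sqrt\Gamma\,\mathcal L\le 6\sqrt\Gamma\,\mathcal L$. ∎

*Proof of Theorem 4.1.* The loss on group $g$ is the sum of the losses for at most two members of $\mathcal B$. Lemmas A.1, A.2 and A.4 give
$$\mathbb E\|B_g(\hat\theta-\theta^*)\|^2\le C(1+\mathbb E\tau)\sqrt{\Gamma(\Sigma_g)}\,\mathcal M(\Sigma_g).\tag{9}$$

It remains to bound $\mathbb E\tau$. Suppose that $\|\langle h,\xi\rangle\|_{L^p}\le\nu_p\|h\|$ for all $h$ and all $p\ge2$. Summing over the rows of $M$ shows that $\|M\xi\|^2$ has $L^{p/2}$ norm at most $\nu_p^2\|M\|_{\rm F}^2$. Recall that $\|M\|_{\rm F}^2$ and $\|h_i\|$ are at most $\Lambda(B)$. Bounding each maximum by a sum of powers, we get, for all $p,p'\ge2$,
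$$\mathbb E\tau\le(2G)^{2/p}\nu_p^2+(2dG)^{1/p'}\nu_{p'}.\tag{10}$$
Take $p=2+\log2G$ and $p'=2+\log 2dG$. For Gaussian noise we may take $\nu_p=\sqrt p$, which gives $\mathbb E\tau\le C(\log2G+\sqrt{\log2d})$. ∎

*Proof of Theorem 4.2.* We still have $\mathbb Ey=A\theta^*$. The contrasts depend only on population quantities, so (9) and (10) remain valid.

Fix $h$ and put $u=(\Sigma_{\rm id}^+)^{1/2}h$. Then
$$\langle h,\xi\rangle=\frac1{\sigma\sqrt n}\sum_{j=1}^nW_j,\qquad W_j=\langle u,x_j\rangle Y_j-\mathbb E\langle u,x_j\rangle Y_j .$$
For a row from domain $t$, the response has $\psi_2$ norm at most $C(\sigma+KR\max_i(\Omega_t)_{ii}^{1/2})$. The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms. Hence $\|W_j\|_{\psi_1}\le C\sigma\nu\|u\|_{\Omega_t}$.

Bernstein's inequality (Vershynin, 2018, Section 2.8) implies that independent centered variables satisfy
$$\Big\|\sum_jW_j\Big\|_{\psi_1}\le C\Big(\sum_j\|W_j\|_{\psi_1}^2\Big)^{1/2}.$$
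The right side is at most $C\sigma\nu\sqrt n\,\|u\|_{\Sigma_{\rm id}}\le C\sigma\nu\sqrt n\,\|h\|$. We may therefore take $\nu_p=C\nu p$ in (10), which gives $\mathbb E\tau\le C\nu^2\log^2(2dG)$. ∎

## B Proof of Proposition 4.3

Rescale so that $\sigma^2/n=1$. Then $R=\sqrt d$, $1-\rho=1/R$, and
$$b:=X^\top Y/n\sim\mathcal N(\Sigma_{\rm id}\theta^*,\Sigma_{\rm id}).$$

*Minimax risk.* Estimate the first two coordinates by least squares, at risk $(1-\rho)^{-1}+(1+\rho)^{-1}\le R+1$. The other coordinates are observed with standard Gaussian noise $\zeta$. Project them onto the $\ell_1$ ball of radius $R$. The resulting error $\Delta$ satisfies $\|\Delta\|^2\le2\langle\zeta,\Delta\rangle\le4R\|\zeta\|_\infty$. Hence $\mathcal M(I)\le C\sqrt{d\log d}$.

*Elastic net.* Let $u=(e_1-e_2)/\sqrt2$, an eigenvector of $\Sigma_{\rm id}$ with eigenvalue $1/R$. Then $\langle u,b\rangle\sim\mathcal N(1/\sqrt2,1/R)$, and $b_3,\dots,b_d$ are independent standard Gaussians. With probability tending to one,
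$$\langle u,b\rangle\le1\qquad\text{and}\qquad\sum_{j\ge3}(|b_j|-1)_+^2\ge cd .$$

Work on this event, fix any $\lambda_1,\lambda_2\ge0$, and write $\theta=\theta^{\rm El}_\lambda$. Unless $\theta_1>0>\theta_2$, the squared error is at least $R^2/4=d/4$. If $\theta_1>0>\theta_2$, the optimality conditions give
$$0<(1/R+\lambda_2)\langle u,\theta\rangle=\langle u,b\rangle-\sqrt2\lambda_1 ,$$
so $\lambda_1<1$. There are two cases.

- If $\lambda_2\ge1$, then $\langle u,\theta\rangle\le1$, whereas $\langle u,\theta^*\rangle=\sqrt{d/2}$.
- If $\lambda_2<1$, then $|\theta_j|=(|b_j|-\lambda_1)_+/(1+\lambda_2)\ge(|b_j|-1)_+/2$ for every $j\ge3$.

In both cases the squared error is at least a constant times $d$.

The conclusion also covers the unsquared penalty $\lambda_2\|\theta\|$ used in the ID analysis of Wen et al. (2025). A nonzero solution of that problem solves the squared version with parameter $\lambda_2/\|\theta\|$, and the zero solution has squared error $d/2$.

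*Linear estimators.* The uniform prior on $\{\pm Re_i\}$ has mean zero and covariance $I$. A linear estimator has the same average risk under this prior as under $\mathcal N(0,I)$. That risk is at least the Gaussian Bayes risk $\operatorname{Tr}(I+\Sigma_{\rm id})^{-1}\ge d/3$. ∎

## C Proof of Theorem 4.4

Suppose that such an estimator exists. We use it to solve the planted sparse vector problem with
$$m=\lfloor N^{1-\delta/4}\rfloor,\qquad q=N^{-1/2+\delta/2}.$$
These parameters have $a-b=1/2+\delta/4$, so this contradicts Assumption 4.2.

The difficulty is to generate labels that depend on the hidden vector without knowing it. We build the design from half of the samples and use each remaining sample to generate one label vector.

Let $p=\lfloor N/2\rfloor$, and let $Z\in\mathbb R^{p\times m}$ have rows $z_1^\top/\sqrt p,\dots,z_p^\top/\sqrt p$. Let $P$ project onto its column space, and put $P_\perp=I_p-P$ and $v=Zu/\|Zu\|$.

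**Lemma C.1.** *With probability $1-o(1)$, we have $\|Z^\top Z-I\|_{\rm op}=o(1)$, $\|Zu\|_1\le\sqrt{qp}$, and*
$$\operatorname{dist}(x,\mathbb Rv)\le C\Big(\frac{\|x\|_1}{\sqrt p}+\|P_\perp x\|+\sqrt q\,|\langle v,x\rangle|\Big)\qquad\text{for all }x\in\mathbb R^p.\tag{11}$$

*Proof.* In an orthonormal basis of $\mathbb R^m$ beginning with $u$, the matrix $\sqrt pZ$ has first column $(\eta_1,\dots,\eta_p)$. Its other columns are independent standard Gaussian vectors.

We have $\mathbb E\eta_i^2=1$, $\mathbb E\eta_i^4=3/q$ and $\mathbb E|\eta_i|\le0.8\sqrt q$. Since $qp\to\infty$, Chebyshev's inequality gives $\|Zu\|=1+o(1)$ and $\|Zu\|_1\le\sqrt{qp}$ with probability $1-o(1)$. Since $m=o(p)$, the Gaussian block of $Z^\top Z$ is $I+o(1)$ in operator norm, and the off-diagonal block has norm $O(\sqrt{m/p})$. This proves the first two claims, and also $\|v\|_1\le2\sqrt{qp}$.

The Gaussian columns span a uniformly random subspace $L_0$ of dimension $o(p)$. With probability $1-o(1)$, every $x_0\in L_0$ satisfies $\|x_0\|_1\ge\frac12\sqrt p\,\|x_0\|$ (Figiel et al., 1977).

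Write $x=\alpha v+x_0+P_\perp x$ with $x_0\in L_0$. Then $|\alpha|\le|\langle v,x\rangle|+\|x_0\|$, and
$$\tfrac12\|x_0\|\le\frac{\|x_0\|_1}{\sqrt p}\le\frac{\|x\|_1}{\sqrt p}+\|P_\perp x\|+2\sqrt q\big(|\langle v,x\rangle|+\|x_0\|\big).$$
For large $N$, the term $2\sqrt q\|x_0\|$ can be absorbed on the left. Now (11) follows from $\operatorname{dist}(x,\mathbb Rv)\le\|x_0\|+\|P_\perp x\|$. ∎

From now on, condition on $u$ and on a matrix $Z$ with these properties. Define the regression instance
$$d=\lceil p^{1/\gamma}\rceil,\qquad X_0=P+\sqrt p\,P_\perp,\qquad X=\operatorname{diag}(X_0,\sqrt p\,I_{d-p}),\qquad\sigma=2,\qquad R=2\sqrt p .$$
It is computable from $Z$. Multiplying $X$, $Y$ and $\sigma$ by $\sqrt{d/p}$ leaves the estimation problem unchanged and puts it in the form (5), with $r=m\le d^\gamma$ and $1/\pi=p\le d^\gamma$.

**Lemma C.2.** *This instance has $\mathcal M(I)\le C\sqrt{\log d}$.*

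*Proof.* Each of the two blocks of $\theta^*$ has $\ell_1$ norm at most $R$, so we may estimate them separately.

The last $d-p$ coordinates are observed with noise level $2/\sqrt p$. As in Appendix B, projection onto the $\ell_1$ ball has risk at most $CR\sqrt{(\log d)/p}\le C\sqrt{\log d}$.

For the first block, let $Y_0$ and $\epsilon_0$ be the first $p$ coordinates of $Y$ and $\epsilon$. The estimator in the definition of $\mathcal M$ may depend on the fixed vector $v$. Minimize $F(Y_0-X_0\theta)$ over $\|\theta\|_1\le R$, where
$$F(e)=\|P_\perp e\|/\sqrt p+|\langle v,e\rangle| .$$
Since $F$ is a seminorm, the error $\Delta$ satisfies
$$\|P_\perp\Delta\|+|\langle v,\Delta\rangle|=F(X_0\Delta)\le4F(\epsilon_0),\qquad\|\Delta\|_1\le4\sqrt p .$$
By (11),
$$\|\Delta\|\le|\langle v,\Delta\rangle|+\operatorname{dist}(\Delta,\mathbb Rv)\le C\big(1+F(\epsilon_0)\big).$$
Since $\mathbb EF(\epsilon_0)^2\le4$, the risk on this block is at most $C$. ∎

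*Proof of Theorem 4.4.*

**The algorithm.** For each $i>p$, draw a fresh $\zeta'_i\sim\mathcal N(0,I_p)$ and form
$$Y_0^{(i)}=Zz_i+(4I-ZZ^\top)^{1/2}\zeta'_i .$$
Append $d-p$ independent $\mathcal N(0,4)$ entries and run the assumed estimator on the resulting label vector. Keep the first $p$ coordinates of its output and project them onto the $\ell_1$ ball of radius $R$. Call the result $x_i$, and *accept* it if
$$\|x_i\|\ge\tfrac12q^{-1/2}\qquad\text{and}\qquad\|P_\perp x_i\|\le N^{-\delta/8}q^{-1/2}.$$
Return $\hat u=Z^\top x_i/\|x_i\|$ for any accepted $i$. Since $\gamma$ is fixed, this takes time polynomial in $N$.

**Every accepted candidate is correct.** By (11), an accepted $x_i$ satisfies
$$\frac{\operatorname{dist}(x_i,\mathbb Rv)}{\|x_i\|}\le C\big(\sqrt q+N^{-\delta/8}\big)=o(1).$$
Thus $x_i/\|x_i\|=\pm v+o(1)$. Since $Z^\top Z=I+o(1)$, we get $\hat u=\pm u+o(1)$.

**Some candidate is accepted.** Call $i$ active if $\eta_i$ was drawn from $\mathcal N(0,1/q)$. For an active index, represent $\eta_i$ as the sum of $t_i\sim\mathcal N(0,1/q-1)$ and an independent standard Gaussian. Conditionally on $t_i$, the sample $z_i$ is then exactly $\mathcal N(t_iu,I_m)$.

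Since $qN\to\infty$, with probability $1-o(1)$ some active $i>p$ has $t_i\in[q^{-1/2},2q^{-1/2}]$. Condition on the active set and on the values $t_i$, and fix such an index.

Put $\theta_0=t_iZu$. This vector lies in the range of $P$, so $X_0\theta_0=\theta_0$. Consequently
$$Y_0^{(i)}\sim\mathcal N(X_0\theta_0,4I_p).$$
By Lemma C.1, $\|\theta_0\|_1\le2\sqrt p=R$ and $\|\theta_0\|\ge(1-o(1))q^{-1/2}$. The simulated labels therefore follow the regression model exactly, with parameter $(\theta_0,0)\in\Theta$.

Restriction to the first block and projection onto the ball do not increase the error. Since $d^\gamma\le2p\le N$, the assumed guarantee and Lemma C.2 give
$$\mathbb E\|x_i-\theta_0\|^2\le CN^{1/2-\delta}\sqrt{\log d}=Cq^{-1}N^{-\delta/2}\sqrt{\log d}.$$
By Markov's inequality, $\|x_i-\theta_0\|\le N^{-\delta/8}q^{-1/2}$ except with probability $CN^{-\delta/4}\sqrt{\log d}=o(1)$. On this event $x_i$ is accepted, because $P_\perp\theta_0=0$ and $\|\theta_0\|\ge(1-o(1))q^{-1/2}$.

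The algorithm thus recovers $u$ up to sign, with error $o(1)$ and probability $1-o(1)$. This contradicts Assumption 4.2. ∎
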